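\documentclass[aps,onecolumn,amsmath,amssymb,notitlepage]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\LL}{\mathcal L}
\newcommand{\BB}{\mathcal B}
\newcommand{\MM}{\mathcal M}

\begin{document}

\title{Critical coupling, width law and stability of flow-controlled pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A flow that carries the controller of an excitable medium up the gradient of the propagator has been proposed as a way to tune the width of a pulse without changing its velocity. We determine the mechanism and the limit of this control in the monostable FitzHugh-Nagumo model with excitation threshold $0<a<1/2$ and flow coupling $\eta\ge0$. There is a critical coupling $\eta_*$ that depends only on $a$. For $\eta\ge\eta_*$ no travelling pulse exists, whatever the recovery rate. For each $\eta<\eta_*$ a pulse exists when recovery is slow enough. To leading order its velocity is independent of $\eta$, while its width decreases strictly and vanishes like $(\eta_*-\eta)^{3/2}$. These pulses are nonlinearly stable on a range of couplings that does not shrink with the recovery rate. For $a$ close to $1/2$ this range allows a width reduction of $30\%$, whereas certain stronger couplings below $\eta_*$ make the pulse linearly unstable to oscillations.
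\end{abstract}

\maketitle

\section{Introduction}

The FitzHugh-Nagumo model \cite{FitzHugh,Nagumo} describes a nerve impulse by a fast propagator and a slow controller. For slow recovery its pulse is well understood. It consists of a front, an excited domain, a back and a refractory domain \cite{Hastings,Carpenter,JKL}, and it is stable \cite{Jones,Yanagida,CdRS}. The theory rests on the fact that the controller is nearly constant across the front and the back, so that both obey a scalar equation.

Action potentials also deform the nerve fibre and move the fluid inside it \cite{ElHady}. Misselwitz, Lafon, Julien and Alim \cite{MLJA} modelled this by advecting the controller with a velocity proportional to the gradient of the propagator. From simulations and a formal calculation with piecewise linear kinetics, they concluded that the flow reduces the width linearly and leaves the velocity almost unchanged. Their calculation did not reproduce the size of the observed effect, and the simulated pulses disappeared at stronger coupling. It remained open what sets the width, how far the control extends, and whether the controlled pulses are stable.

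The closest rigorous results concern reaction-diffusion-mechanics models \cite{HDK,QZ}. There the deformation depends on the slow variable, so front and back are still scalar. Linear cross-diffusion has been studied as a source of Turing patterns \cite{Gambino}. In the model of Ref.~\cite{MLJA} the flow is strongest inside the front and the back. The back becomes a wave of a quasilinear hyperbolic-parabolic system, and its profile equation is singular where the fluid moves as fast as the pulse.

Here we show that compression of the controller in the back governs the width, the range of existence and the stability. We treat monostable cubic kinetics and nonnegative coupling. We derive the width law in the limit of slow recovery (Theorem~\ref{t:width}) and construct the pulses for all couplings below a critical value (Theorem~\ref{t:exist}). From that value on we exclude pulses at every recovery rate (Theorem~\ref{t:block}). We then reduce stability for slow recovery to an eigenvalue problem for the back (Theorem~\ref{t:stab}). For nearly balanced kinetics we find both an explicit stable range and an oscillatory instability (Theorem~\ref{t:half}). Oscillations of the back of a pulse have been found numerically in a different reaction-diffusion model \cite{OrGuil}.

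\section{Results}

\subsection{FitzHugh-Nagumo model with advected controller and its critical coupling}

We consider
\begin{equation}\label{pde}
u_t=u_{xx}+f(u)-v,\qquad v_t+\eta\,(vu_x)_x=\eps(u-\gamma v),\qquad f(u)=u(1-u)(u-a),
\end{equation}
on the real line, and assume throughout that
\begin{equation}\label{ass}
0<a<\tfrac12,\qquad 0<\gamma<\frac{4}{(1-a)^2},\qquad \eta\ge0,\qquad\eps>0 .
\end{equation}
This is the model of Ref.~\cite{MLJA} with length measured in units of $\sqrt{D_u}$. Our $\eta,\eps,\gamma$ are $\eta/D_u$, $b$, $\gamma/b$ there. The bound on $\gamma$ is monostability. It says that $u-\gamma f(u)>0$ for $u>0$.

A \emph{pulse} is a nonzero solution $(U,V)(z)$, $z=x-ct$, with $c\neq0$, that tends to zero as $z\to\pm\infty$. By reflection we take $c>0$. We allow distributional solutions with $U\in W^{2,\infty}$ and $V\in L^\infty$. The controller passes backwards through the pulse with velocity $s=c-\eta U'$ and flux $W=sV$, and
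\begin{equation}\label{tw}
U''+cU'+f(U)=V,\qquad W'=-\eps(U-\gamma V).
\end{equation}
Thus the slow variable is the flux $W$, and the concentration $V=W/s$ rises wherever $s$ is small.

Let $K(z)=(1+e^{-z/\sqrt2})^{-1}$. For $\eps=0$ and $W=0$, Eq.~\eqref{tw} has the \emph{front} $U=1-K$ with velocity
\[
c_0=(1-2a)/\sqrt2 ,
\]
for every $\eta$. For $0\le v<\max_{[0,1]}f$ let $u_-(v)<u_m(v)<u_+(v)$ be the roots of $f(u)=v$. A \emph{back at level} $v>0$ is a solution of
\begin{equation}\label{back}
U''+c_0U'+f(U)=V=\frac{c_0v}{s},\qquad U(\pm\infty)=u_\pm(v),\qquad U'>0,\quad s=c_0-\eta U'>0 .
\end{equation}
For $\eta=0$ the symmetry of the cubic gives the back $U=(2a-1)/3+K$ at level $v_0=2f((1+a)/3)$. For $0\le v\le v_0$ we have $f'(u_\pm(v))\le-a$.

The critical coupling is defined by a single planar orbit. Let $u'=p_0(u)$ be the unstable manifold of the origin for $u''+c_0u'+f(u)=0$, so that
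\[
p_0p_0'=-c_0p_0-f(u),\qquad p_0(0)=0,\qquad p_0>0\ \text{ on }(0,a).
\]
The function $p_0$ has exactly one critical point $u_*\in(0,a)$, and $f'(u_*)>0$. Indeed, one exists because $p_0'(0)>0$ and either $p_0(a)=0$ or $p_0'(a)=-c_0$. At a critical point $p_0p_0''=-f'$, so $f'\ge0$ at the first one. Equality would give $p_0p_0'''=-f''<0$ and hence $p_0'<0$ just before it. Since $f'$ stays positive from there to $a$, all critical points are nondegenerate maxima, and there is only one. We set
\begin{equation}\label{etastar}
p_*=p_0(u_*)=\max p_0,\qquad \eta_*=c_0/p_* .
\end{equation}

\subsection{Width law set by compression of the controller in the back}

\begin{theorem}\label{t:width}
A back exists if and only if $\eta<\eta_*$, and its level $v_b(\eta)$ is unique. The function
\begin{equation}\label{L}
L(\eta)=c_0\int_0^{v_b(\eta)}\frac{dv}{u_+(v)-\gamma v}
\end{equation}
is analytic on $[0,\eta_*)$ and satisfies $L'<0$. Moreover
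\begin{equation}\label{laws}
L'(0)=-\frac{\sqrt2\,a(1-a)v_0}{2(1+a)-3\gamma v_0},\qquad
L(\eta)\sim c_0p_*\sqrt{\frac{f'(u_*)}{2}}\left(\frac{1-\eta/\eta_*}{\Omega}\right)^{3/2}\quad\text{as }\eta\uparrow\eta_*,
\end{equation}
where $\Omega=2.338\ldots$ is the smallest zero of $\mathrm{Ai}(-\zeta)$.
\end{theorem}

Theorem~\ref{t:exist} will identify $L/\eps$ as the pulse width. The Airy function enters through the Riccati equation known from slow passage through a fold \cite{KS}.

\begin{proof}
Write $c=c_0$. A back is a graph $U'=p(u)$ over $(u_-,u_+)$ with
\begin{equation}\label{graph}
pp_u=-cp-f(u)+v/y,\qquad y=1-\eta p/c>0 .
\end{equation}

\emph{Comparison.} The right side increases with $v$, and both $u_\pm$ decrease with $v$. Given backs at levels $v_1<v_2$, the second graph starts to the left of the first and cannot cross it from above. Yet it must vanish at $u_+(v_2)<u_+(v_1)$. So the level is unique. In the same way $p>p_0$ on $[0,a)$. Hence $\eta p_*<c$, that is, $\eta<\eta_*$.

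\emph{Continuation.} Along a back let
\begin{equation}\label{B}
P=U',\qquad \BB=\partial_z^2+(c-\eta V/s)\partial_z+f'(U),\qquad \rho(z)=\exp\int_0^z(c-\eta V/s).
\end{equation}
The operator $\BB$ is the linearization of Eq.~\eqref{back}, and $\rho P$ spans the kernel of its adjoint. By Melnikov's formula, the splitting of the saddle connection has derivatives in $v$ and $\eta$ equal to $\int\rho P/s$ and $v\int\rho P^2/s^2$, up to a common nonzero factor. Every back therefore continues analytically in $\eta$, with
\begin{equation}\label{dv}
v_b'=-v_b\,\frac{\int\rho P^2/s^2\,dz}{\int\rho P/s\,dz}<0 .
\end{equation}
At $\eta=0$ we have $P=K(1-K)/\sqrt2$ and $\rho=(K/(1-K))^{1-2a}$. Both integrals are Beta functions, and $v_b'(0)=-2a(1-a)v_0/(3(1-2a))$. This gives $L'(0)$.

Let $[0,\bar\eta)$ be the maximal interval of continuation from $\eta=0$, and suppose that $v_b$ has a positive limit at $\bar\eta$. At the maximum of $p$ we have $v/y=cp+f$, so $y$ stays bounded away from zero. The functions $p^2$ then converge along a subsequence to a solution of Eq.~\eqref{graph}. An interior zero of the limit is a minimum of $p^2$, so it can only lie at $u_m$. One orbit in $p>0$ would then tend to $(u_m,0)$ forwards and another backwards. This is impossible at an equilibrium with positive determinant $f'(u_m)$. The limit is thus a back, contradicting maximality. Hence $v_b\to0$ as $\eta\uparrow\bar\eta$.

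\emph{An obstruction.} We claim:
\begin{equation}\label{star}
\text{along backs with $v\to0$, $p(u_1)$ cannot converge to $p_0(u_1)$ for any $u_1\in(u_*,a)$.}
\end{equation}
Otherwise choose $\bar p\in(p_0(u_1),p_*)$. We have $cp_0(u_1)+f(u_1)>0$ and $f\ge f(u_1)$ on $[u_1,1]$. For small $v$ the right side of Eq.~\eqref{graph} is therefore negative at $p=\bar p$. It follows that $p\le\bar p$ and $y\ge1-\bar p/p_*$ on $[u_1,u_+]$. The energy $p^2/2+\int_0^uf$ has derivative $-cp+v/y\le O(v)$ there. But it tends to $-c\int_0^{u_1}p_0<0$ at $u_1$ and to $\int_0^1f>0$ at $u_+$. This proves \eqref{star}.

If $\bar\eta<\eta_*$, the orbit $p_0$ stays away from $y=0$. Continuous dependence of the unstable manifold then contradicts \eqref{star}. So $\bar\eta=\eta_*$.

\emph{The exponent $3/2$.} Let $\delta=1-\eta/\eta_*\to0$ and $v=v_b$. Put
\[
x=u-u_*,\qquad k=\frac{f'(u_*)}{2p_*^2},\qquad B=\Big(\frac{v}{p_*^2k^2}\Big)^{1/3},\qquad A=kB^2 .
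\]
Write $y=y_0-e$, where $e=\eta(p-p_0)/c>0$ and $y_0=\delta+(1-\delta)(kx^2+O(x^3))$. Then
\begin{equation}\label{e}
e_x=\frac{f(u)}{pp_0}\,e+\frac{\eta v}{cpy}.
\end{equation}
Fix a small $x_1>0$, so that $f<0$ and $y_0\ge\delta+kx^2/2$ on $|x|\le x_1$. Smooth dependence gives $e(-x_1)=O(v)$. Also
\begin{equation}\label{boot}
e_x\le\frac{Cv}{\delta+x^2}\qquad\text{as long as } e\le y_0/2 .
\end{equation}
If $\delta/A\to\infty$ along a subsequence, this yields $e\le Cv\delta^{-1/2}=o(\delta)$ up to $x=x_1$, contradicting \eqref{star}. So we may assume $\delta/A\to d\in[0,\infty)$.

Let $X=x/B$ and $E=e/A$. For a large fixed $R$, Eq.~\eqref{boot} gives $E\le C/|X|$ for $X\le-R$. By Eq.~\eqref{e}, the curve $(X,E)$ is an orbit of a vector field that converges locally uniformly to $(d+X^2-E,\,1)$ and whose first component is $y/A$. The limiting orbit has $X\to-\infty$ as $E\downarrow0$. It is therefore
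\[
X=\chi'(\zeta)/\chi(\zeta),\qquad \zeta=d-E,\qquad \chi''+\zeta\chi=0,\quad\chi(d)=0 .
\]
Unless $\chi$ is a multiple of $\mathrm{Ai}(-\zeta)$, the quotient $\chi/\mathrm{Ai}(-\zeta)$ maps $(-\infty,\Omega)$ monotonically onto $\mathbb R$, so $\chi$ has exactly one zero there.

If $d<\Omega$, then $\chi$ has no zero below $d$ and $X\sim-|\zeta|^{1/2}$ as $\zeta\to-\infty$. The orbit turns back, which forces $y<0$ somewhere on the back. If $d>\Omega$, then $\chi$ has a zero below $d$, so $X\to+\infty$ with $E$ bounded. Applying Eq.~\eqref{boot} from a large fixed $X$ onwards gives $e(x_1)=O(A)$, contradicting \eqref{star}. Thus $d=\Omega$, which means $v_b\sim p_*^2\sqrt k\,(\delta/\Omega)^{3/2}$. Finally $L\sim c_0v_b$.
\end{proof}

\subsection{Pulses exist below the critical coupling and keep their leading-order velocity}

\begin{theorem}\label{t:exist}
Let $\eta_1<\eta_*$. For $0\le\eta\le\eta_1$ and all sufficiently small $\eps$ there is a smooth pulse with $V>0$ and with $s$ bounded below by a positive constant. The set $\{U>(1+a)/3\}$ is an interval. Its length $\ell$ and the velocity satisfy, uniformly in $\eta\in[0,\eta_1]$,
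\[
c=c_0+O(\eps),\qquad \ell=\frac{L(\eta)+o(1)}{\eps}\qquad(\eps\to0).
\]
\end{theorem}

\begin{proof}
Given Theorem~\ref{t:width}, we can follow the classical geometric construction \cite{Carpenter,JKL}. It suffices to work locally in $\eta$. Regard Eq.~\eqref{tw} as a system for $(U,U',W)$ in the reversed variable $t=-z$. At $\eps=0$ it has two curves of saddles $S_\pm=\{(u_\pm(W/c),0,W)\}$. We take them over an interval slightly larger than $[0,w_b]$, where $w_b=c_0v_b$.

By Fenichel's theorem \cite{Fenichel}, such curves and their local stable and unstable manifolds persist for small $\eps$, with $C^2$ dependence on all variables and parameters. Straightening these manifolds gives coordinates $(x_u,x_s,W)$ in thin boxes around $S_\pm$. In the boxes $x_u$ expands and $x_s$ contracts at exponential rates bounded above and below. In the box of $S_+$ we have $\dot W=\eps(U-\gamma V)\ge\eps/C$. We orient $x_u$ so that the back leaves this box with $x_u>0$.

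Follow the branch $U>0$ of the strong unstable manifold of the origin. At $(c,\eps)=(c_0,0)$ it is the front. It enters the box of $S_+$ with $W=O(\eps)$ and $x_u=x_u(c,\eps)$. Here $x_u(c_0,0)=0$, and $\partial_cx_u\ne0$ because the Melnikov integral $\int e^{c_0z}K'^2$ is nonzero. So $x_u$ vanishes at some $c_1=c_0+O(\eps)$.

Vary $c$ on the side of $c_1$ where $x_u>0$. For $|c-c_1|=\eps$ the orbit leaves the box after a time $O(|\log\eps|)$, with $W=o(1)$. As $c\to c_1$ it stays until $W$ reaches the end of the box. The exit through the $x_u$-face is transversal, so the exit level is continuous in $c$. For small fixed $r>0$ there is therefore an interval of velocities on which the exit level lies in $[w_b-r,w_b+r]$ and takes the two extreme values at the ends.

These orbits spend a time of order $1/\eps$ in the box, so they leave with $x_s=o(1)$. They then follow, within $o(1)$, the $\eps=0$ orbit that leaves $S_+$ at the same level, and enter the box of $S_-$. The splitting of the back has nonzero derivative in $v$, so $x_u$ at entry has opposite signs at the two ends of the interval. Choose $c$ with $x_u=0$ at entry. For the same reason its exit level tends to $w_b$ as $\eps\to0$.

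From then on $x_s$ decays exponentially and $\dot W=\eps(g_\eps(W)+O(x_s))$. Here $g_\eps(0)=0$, and $g_\eps'<0$ because $g_\eps$ is $C^1$-close to $u_-(W/c)-\gamma W/c$. Hence the orbit stays in the box and tends to the origin. It is a pulse.

The flux is positive as long as $U>0$, and it is close to $w_b$ along the back. After entry into the last box at $t=t_1$ we have $\dot W\ge-C\eps(|W|+e^{-(t-t_1)/C})$, so it stays positive by Gronwall's inequality. The level $(1+a)/3$ is crossed once in the front and once in the back. Integrating $dt=dW/(\eps(U-\gamma V))$ between the crossings gives $\eps\ell\to L(\eta)$.
\end{proof}

We place the two crossings at $z=0$ and $z=-\ell$. The construction gives the following property.

\medskip\noindent
\textbf{(P)} Let $(\eps_n,\eta_n)\to(0,\eta_0)$ with $\eta_0<\eta_*$, and let $z_n\in\mathbb R$. Along a subsequence, the pulses translated by $z_n$ converge locally, with their derivatives. The limit is a translate of the front if $z_n$ is bounded, a translate of the back if $z_n+\ell_n$ is bounded, and otherwise a constant $(u_\pm(v),v)$ with $0\le v\le v_0$.
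\medskip

In Ref.~\cite{MLJA} the level of the back is taken to be independent of the flow. The change of width is attributed to the excited domain, and its predicted slope does not depend on $\eps$. By Theorems~\ref{t:width} and~\ref{t:exist}, the leading effect for slow recovery comes from the back and is of order $1/\eps$. This is consistent with the strong dependence on the recovery rate reported in the simulations there.

\subsection{No pulse travels at or above the critical coupling}

The next result needs no separation of time scales and no assumption on the shape of the pulse.

\begin{theorem}\label{t:block}
Under \eqref{ass}, every pulse satisfies
\[
\frac{\eta}{\eta_*}\,c_0<c<c_0 .
\]
In particular, for $\eta\ge\eta_*$ there is no pulse for any $\eps>0$.
\end{theorem}

\begin{proof}
The flux is Lipschitz and $|W|\le C|s|$. So $W$ vanishes wherever $s$ does, and the pulse is smooth elsewhere. For large $z$ we have $s>0$, and the pulse lies on the stable manifold of the origin. The exponents there solve
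\[
(\nu^2+c\nu-a)(c\nu-\eps\gamma)+\eps=0 .
\]
This cubic has a positive constant term and a negative linear coefficient. Hence one root $\nu$ is negative and the other two have positive real part. Thus $U\sim Ae^{\nu z}$, $U'\sim\nu U$ and $V\sim\eps U/(\eps\gamma-c\nu)$ as $z\to\infty$, with $A\ne0$.

\emph{The leading edge is positive.} Suppose $A<0$, and let $z_1$ be the largest zero of $U'$. Then $U<0$ on $[z_1,\infty)$ and $U''(z_1)\ge0$. So $V(z_1)\ge f(U(z_1))>0$ and $W(z_1)>0$. To the right of $z_1$, as long as $W>0$, we have $s>0$, $V>0$ and hence $W'>0$. This contradicts $W(\infty)=0$. So $A>0$.

\emph{The first hump has no stagnation point.} Integrating Eq.~\eqref{tw} gives
\begin{equation}\label{flux}
W(z)=\eps\int_z^\infty\big(U-\gamma f(U)\big)+\eps\gamma\,\big(U'+cU\big)(z).
\end{equation}
Let $(z_0,\infty)$ be the maximal half-line on which $U>0$. The integrand is positive there. Since $W(-\infty)=0$, the point $z_0$ is finite.

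Suppose $W$ has a largest zero $z_1$ in $(z_0,\infty)$. Then $s(z_1)\ge0$. If $s(z_1)>0$, then $V(z_1)=0$ and $W'(z_1)<0$, although $W>0$ to the right. If $s(z_1)=0$, then $U'(z_1)>0$, and Eq.~\eqref{flux} gives $W(z_1)>0$. Both are impossible. So $W$, $s$ and $V$ are positive on $(z_0,\infty)$.

\emph{Upper bound.} Let $z_M>z_0$ be the largest zero of $U'$. There $f(U)\ge V>0$, so $U(z_M)<1$. On $(z_M,\infty)$ write $-U'=q(U)$, so that $qq_u=cq-f+V$. The front corresponds to $q_f=u(1-u)/\sqrt2$, with $q_fq_f'=c_0q_f-f$.

Suppose $c\ge c_0$. Then $\nu^2+c_0\nu-a\ge\nu^2+c\nu-a>0$, so $|\nu|>1/\sqrt2$ and $q>q_f$ near $u=0$. Since $V>0$, the graph of $q$ cannot meet that of $q_f$ from above. This contradicts $q(U(z_M))=0$. Hence $c<c_0$.

\emph{Lower bound.} We have $U'(z_0)\ge0$. To the right of $z_0$, $(e^{cz}U')'=e^{cz}(V-f)>0$ while $U\le a$. So $U$ increases through $(0,a)$ along a graph $U'=p(U)$, and
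\[
\tfrac12(p^2-p_0^2)_u=c_0p_0-cp+V .
\]
The right side is positive wherever $p\le p_0$, and $p(0)\ge p_0(0)$. Hence $p>p_0$ on $(0,a)$. At $U=u_*$ the inequality $s>0$ now gives $c>\eta p_*=c_0\eta/\eta_*$.
\end{proof}

\subsection{Stability of the pulse decided by its back}

In the moving frame, the linearization about a profile $Q=(U,V)$ is
\[
\LL\begin{pmatrix}\phi\\ \psi\end{pmatrix}=
\begin{pmatrix}\phi''+c\phi'+f'(U)\phi-\psi\\ (s\psi-\eta V\phi')'+\eps(\phi-\gamma\psi)\end{pmatrix}.
\]
It acts in $L^2\times L^2$ with domain $X=H^2\times H^1$. Introduce the perturbed flux $j=s\psi-\eta V\phi'$. With $\BB$ defined from the profile as in Eq.~\eqref{B}, the equation $(\LL-\lambda)(\phi,\psi)=(h_1,h_2)$ reads
\begin{equation}\label{ev}
\BB\phi=\lambda\phi+j/s+h_1,\qquad j'=\lambda\psi-\eps(\phi-\gamma\psi)+h_2,\qquad \psi=(j+\eta V\phi')/s .
\end{equation}
We write this as $Y'=\mathcal A(\lambda)Y+F$ for $Y=(\phi,\phi',j)$. As in Ref.~\cite{CdRS}, we use an exponential weight. Fix $\alpha>0$ with
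\begin{equation}\label{alpha}
4\alpha^2+2\alpha\,(c_0+\eta_*v_0/c_0)<a ,
\end{equation}
and call $Y$ \emph{admissible} if $|Y|_\alpha=\sup e^{\alpha z}|Y(z)|$ is finite.

An \emph{eigenvalue of the back} is a $\lambda$ with $\re\lambda\ge0$ for which Eq.~\eqref{ev}, with the profile of the back and $\eps=h_1=h_2=0$, has a nonzero admissible solution. The back is \emph{stable} if its only eigenvalue is $0$. We call a pulse \emph{nonlinearly stable} if there are $C,\omega>0$ such that initial data at a small distance $r$ from it in $X$ give a global solution with
\[
\|(u,v)(t)-Q(\cdot-ct-\xi_\infty)\|_X\le Cre^{-\omega t}\qquad\text{for some }|\xi_\infty|\le Cr .
\]
The constants and the allowed size of $r$ may depend on the pulse.

\begin{theorem}\label{t:stab}
Let $0\le\eta_0<\eta_*$, and consider the pulses of Theorem~\ref{t:exist}.

(a) If the back at $\eta_0$ is stable, the pulse is nonlinearly stable for all $(\eps,\eta)$ sufficiently close to $(0,\eta_0)$.

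(b) If the back at $\eta_0$ has an eigenvalue $\lambda_0$ with $\re\lambda_0>0$, the pulse at $\eta_0$ has an eigenvalue that tends to $\lambda_0$ as $\eps\to0$.

(c) The back at $\eta_0=0$ is stable. Hence there are $\eta_s,\eps_s>0$ such that the pulse is nonlinearly stable for all $\eta\le\eta_s$ and $\eps\le\eps_s$.
\end{theorem}

We use the following standard fact \cite{Sandstede}. If the limits of $\mathcal A(\lambda)$ at $\pm\infty$ are hyperbolic, then $\partial_z-\mathcal A(\lambda)$ and $\LL-\lambda$ are Fredholm, with index equal to the difference of the unstable dimensions. The same holds with a weight, after shifting the exponents.

\begin{lemma}\label{l:gap}
Let $\re\lambda\ge0$. Take either $\eps=0$, $c=c_0$ and a constant state as in (P), or $\eps>0$ and the rest state. Then $\mathcal A(\lambda)$ has no eigenvalue $\nu$ with $-2\alpha\le\re\nu<0$. It has no imaginary eigenvalue if $\re\lambda>0$ in the first case, or more generally if $\re\lambda>-\min(a,\eps\gamma)$ in the second.
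\end{lemma}

\begin{proof}
Let $\nu=-\beta+ik$ and $\mu=\lambda-c\nu$. In the first case $\re\mu>0$, $\re\mu\ge c\beta$, and
\[
\mu-f'(u)=\nu^2+\eta v\,\nu^2/\mu .
\]
Maximizing over $k$ gives $\re(\nu^2/\mu)\le\beta^2/\re\mu$. Hence $a\le\beta^2+\eta v\beta/c$, contradicting Eq.~\eqref{alpha}. In the second case take real parts in $\mu+a+\eps/(\mu+\eps\gamma)=\nu^2$.
\end{proof}

For a pulse and $\re\lambda\ge0$, the admissible homogeneous solutions are thus exactly the eigenfunctions in $X$. Equation~\eqref{alpha} also shows that, at the constant states, the two exponents of $\BB$ are real, of opposite sign, and larger than $2\alpha$ in modulus.

\begin{lemma}\label{l:high}
Let $\beta\in\{0,\alpha\}$ and $r>0$. There is $R$ such that, if
\[
|\lambda|\ge R,\qquad \re\lambda\ge-1,\qquad \re\lambda+\eps\gamma+\beta\inf s\ge r,
\]
then $\LL-\lambda$ has a uniformly bounded inverse on $L^2_\beta\times L^2_\beta$, where $L^2_\beta=e^{-\beta z}L^2$. This holds uniformly for the pulses and backs with $\eta\le\eta_1<\eta_*$.
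\end{lemma}

\begin{proof}
The variable $m=\psi+\eta V\phi$ removes $\phi''$ from the second equation. The linearized evolution becomes
\begin{equation}\label{m}
\phi_t=\phi''+c\phi'+(f'(U)+\eta V)\phi-m,\qquad
m_t=(sm)'-(\eta V+\eps\gamma)m+b_1\phi'+b_0\phi ,
\end{equation}
where $b_0,b_1$ and their derivatives are uniformly bounded. Consider the resolvent equation with right side $H$, in weighted norms. The first equation gives $\|\phi\|_{H^1}\le C|\lambda|^{-1/2}(\|m\|+\|H\|)$. The second is solved by integration from $+\infty$. Multiplying it by $e^{2\beta z}s\bar m$ and using $V\ge0$ gives $r\|m\|\le C(\|\phi\|_{H^1}+\|H\|)$. For large $|\lambda|$ the composition of the two solution maps is a contraction.
\end{proof}

\begin{lemma}\label{l:comp}
Let $(\eps_n,\eta_n)\to(0,\eta_0)$ and $\lambda_n\to\lambda$ with $\re\lambda_n\ge0$. Suppose $Y_n'=\mathcal A_n(\lambda_n)Y_n+F_n$, $|Y_n|_\alpha\to1$ and $|F_n|_\alpha\to0$. Along a subsequence, one of the following holds.

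(i) $\lambda=0$, and $Y_n$ converges locally to a nonzero multiple of $(K',K'',0)$.

(ii) $e^{-\alpha\ell_n}Y_n(\cdot-\ell_n)$ converges locally to an eigenfunction of the back with eigenvalue $\lambda$. If $\lambda=0$, this is a nonzero multiple of $(P,P',0)$.
\end{lemma}

\begin{proof}
Choose $z_n$ with $e^{\alpha z_n}|Y_n(z_n)|\ge1/2$. By (P), a subsequence of $e^{\alpha z_n}Y_n(z_n+\cdot)$ converges to a nonzero admissible solution for the front, the back or a constant state. Lemma~\ref{l:gap} excludes the constant states.

On the front $V=0$, so $j'=\lambda j/s$, and admissibility forces $j=0$. Then $e^{c_0z/2}\phi$ is an $L^2$ eigenfunction of a self-adjoint Schr\"odinger operator. This operator has the positive eigenfunction $e^{c_0z/2}K'$ with eigenvalue $0$, so $0$ is its largest eigenvalue and is simple. This gives (i). On the back with $\lambda=0$, admissibility again forces $j=0$. Then $\BB\phi=0$, so $\phi$ is a multiple of $P$.
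\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:stab}]
For $\eta=0$ the argument just given for the front also applies to the back. This proves the first statement of (c). The second follows from (a).

\emph{Part (b).} By Lemmas~\ref{l:gap} and~\ref{l:high} and the analytic Fredholm theorem, the eigenvalues of the back in $\re\lambda>0$ are isolated. Take an arbitrarily small closed disc around $\lambda_0$ with none on its boundary. Suppose that the pulses have no eigenvalue in the disc along a sequence $\eps_n\to0$. The inverses of $\partial_z-\mathcal A_n(\lambda)$ in the norm $|\cdot|_\alpha$ are then analytic in the disc. They are uniformly bounded on the boundary by Lemma~\ref{l:comp}, and hence at $\lambda_0$ by the maximum principle.

Now cut off the eigenfunction of the back at a large distance and translate it to $-\ell_n$. Its weighted modulus decays at both ends, so for large $n$ its relative residual is as small as we like. This is a contradiction.

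\emph{Part (a), localization.} We claim that $0$ is the only eigenvalue of the pulse with $\re\lambda\ge0$, and that it is algebraically simple. It is geometrically simple because the rest state has only one stable exponent. Suppose the claim fails along $(\eps_n,\eta_n)\to(0,\eta_0)$. Let $\lambda_n$ be the additional eigenvalue, with $\lambda_n=0$ in the case of a Jordan block. By Lemma~\ref{l:high} with $\beta=\alpha$ the $\lambda_n$ are bounded. By Lemma~\ref{l:comp} and stability of the back, $\lambda_n\to0$.

In either case the pairs $(\Phi,\vartheta)\in X\times\mathbb C$ with
\[
(\LL-\lambda_n)\Phi=\vartheta\,Q_n'
\]
form a space of dimension at least two, and they are admissible. Choose one with $\phi_n(0)=0$ and $|Y_n|_\alpha+|\vartheta_n|=1$. Note that $|Q_n'|_\alpha$ is bounded.

A local limit at the front has $j=0$ and $\phi''+c_0\phi'+f'(1-K)\phi=-\vartheta K'$. Multiplying by $e^{c_0z}K'$ and integrating gives $\vartheta=0$. Then $\phi(0)=0$ gives $\phi=0$. So $\vartheta_n\to0$, and alternative (ii) of Lemma~\ref{l:comp} holds.

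Move the origin to the back, and rescale $Y_n$ so that $\phi_n(0)=U_n'(0)$. Then
\[
|Y_n(z)|\le Ce^{-\alpha z},\qquad (\phi_n,\psi_n)\to(U',V')\ \text{ locally},
\]
where $(U,V)$ now denotes the back. The forcing has become $O(e^{-\alpha\ell_n})Q_n'$. Since $\ell_n$ is of order $1/\eps_n$, its supremum is $o(\eps_n)$ and its integral over $(z,\infty)$ is $o(\eps_n)(1+|z|)$.

\emph{Part (a), the small eigenvalue.} Put $\sigma_n=\eps_n+|\lambda_n|$, and pass to a subsequence with $(\eps_n,\lambda_n)/\sigma_n\to(\hat\eps,\hat\lambda)$. Integrating the equation for $j_n$ from $+\infty$ gives $|j_n|\le C\sigma_ne^{\alpha|z|}$. By dominated convergence,
\[
j_n/\sigma_n\to\hat\lambda\,(V-v_b)+\hat\eps\,\big[\Gamma-(U-\gamma V)\big],\qquad \Gamma=u_+(v_b)-\gamma v_b>0 .
\]
Differentiating Eq.~\eqref{tw} gives $\BB_nU_n'=-\eps_n(U_n-\gamma V_n)/s_n$. Therefore $d_n=(\phi_n-U_n')/\sigma_n$ satisfies $d_n(0)=0$, $|\BB_nd_n|\le Ce^{\alpha|z|}$, and locally
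\begin{equation}\label{dn}
\BB_nd_n\to\hat\lambda\Big(P+\frac{V-v_b}{s}\Big)+\hat\eps\,\frac{\Gamma}{s}.
\end{equation}

We show that $M_n=\sup e^{-2\alpha|z|}(|d_n|+|d_n'|)$ is bounded. Since $|d_n|+|d_n'|\le Ce^{\alpha|z|}/\eps_n$, the supremum is attained at some $z_n$. If $M_n\to\infty$, then $|z_n|=O(|\log\eps_n|)$, so $z_n$ is far from the front. The functions $d_n(z_n+\cdot)/(M_ne^{2\alpha|z_n|})$ then converge along a subsequence to a nonzero solution of $\BB d=0$ that is $O(e^{2\alpha|z|})$, either at a constant state or on the back. At a constant state there is no such solution. On the back it is a multiple of a translate of $P$, and $d_n(0)=0$ makes it vanish. So $M_n$ is bounded.

A subsequence of $d_n$ thus converges to a function $d$ with $|d|+|d'|=O(e^{2\alpha|z|})$, for which $\BB d$ is the right side of Eq.~\eqref{dn}. The adjoint solution $\rho P$ decays faster than $e^{-2\alpha|z|}$, so
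\[
\hat\lambda\int\rho P\Big(P+\frac{V-v_b}{s}\Big)dz+\hat\eps\,\Gamma\int\frac{\rho P}{s}\,dz=0 .
\]
Both integrals are positive, because $V\ge v_b$ on the back. This contradicts $\re\hat\lambda\ge0$, $\hat\eps\ge0$ and $\hat\eps+|\hat\lambda|=1$, and proves the claim.

\emph{Part (a), linear decay.} Now fix $\eps$ and $\eta$, and let $\|\cdot\|$ be the $L^2$ norm. The energy $\int(|\phi|^2+s|m|^2)$ for Eq.~\eqref{m}, together with Lemma~\ref{l:high}, shows that $\LL$ generates a strongly continuous semigroup. Let $\Pi=\langle\Psi,\cdot\rangle Q'$ be the spectral projection at $0$. By the claim and Lemmas~\ref{l:gap} and~\ref{l:high}, the resolvent on $\ker\Pi$ is uniformly bounded for $\re\lambda\ge0$. On a Hilbert space this implies exponential decay \cite{Pruss}: $\|e^{t\LL}(1-\Pi)\|\le Ce^{-\omega_0t}$ with $\omega_0>0$.

\emph{Part (a), nonlinear decay.} Equation~\eqref{pde} is locally well posed in $X$, with a lifespan depending only on the norm of the data. Indeed, for given $v\in C_tH^1$ the first equation has a solution $u\in C_tH^2\cap L^2_tH^3$. The velocity $\eta u_x$ then lies in $L^2_tH^2$, so the second equation has a solution in $C_tH^1$. For short times this map preserves a ball of $C_tH^1$. It contracts in $C_tL^2$, because differences of $u$ are controlled in $L^2_tH^2$.

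Write the solution as $(Q+\Phi)(x-ct-\xi(t),t)$, with $\xi$ fixed by $\Pi\Phi=0$ through the implicit function theorem. Then
\[
\Phi_t=\LL\Phi+\dot\xi\,(Q'+\Phi')+\big(O(\phi^2),\,-\eta(\psi\phi')'\big).
\]
While $\|\Phi\|_X$ is small, applying $\Pi$ and $1-\Pi$ gives
\begin{equation}\label{duh}
|\dot\xi|\le C\|\Phi\|_X^2,\qquad
\|\Phi(t)\|\le Ce^{-\omega_0t}\|\Phi(0)\|+C\int_0^te^{-\omega_0(t-t')}\|\Phi(t')\|_X^2\,dt' .
\end{equation}
We recover the lost derivatives by a damping estimate, in the manner of Ref.~\cite{MZ}. Differentiate the equations for $\phi$ and $m$. The transport terms cancel in the weight $s^3$, since $\int s^3m'(sm''+2s'm')=0$. We obtain
\begin{align*}
\frac{d}{dt}\int s^3m'^2&\le-\eps\gamma\int s^3m'^2+C\big(\|m\|^2+\|\phi\|_{H^2}^2\big)+\mathcal R,\\
\frac{d}{dt}\|\phi''\|^2&\le-\|\phi'''\|^2+C\big(\|m'\|^2+\|\phi\|_{H^1}^2\big)+\mathcal R,
\end{align*}
where $\mathcal R=C\|\Phi\|_X(\|\Phi\|_X^2+\|\phi'''\|^2)$ bounds the nonlinear terms. The only nonlinear term containing $m''$ is $(\dot\xi-\eta\phi')m''$. It is integrated by parts, using $\|\phi''\|_\infty\le C\|\phi\|_{H^3}$. Mollification justifies the computation at this regularity.

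Add a small multiple $\kappa$ of the second inequality to the first, and interpolate $\|\phi\|_{H^2}$ between $\|\phi\|$ and $\|\phi'''\|$. For $\mathcal E=\int s^3m'^2+\kappa\|\phi''\|^2$ and small $\|\Phi\|_X$ this gives
\[
\dot{\mathcal E}\le-2\omega_1\mathcal E+C\|\Phi\|^2,\qquad\omega_1>0 .
\]
The quantity $\mathcal E+\|\Phi\|^2$ is equivalent to $\|\Phi\|_X^2$. Take $0<\omega<\min(\omega_0,\omega_1)$ and $M(t)=\sup_{t'\le t}e^{\omega t'}\|\Phi(t')\|_X$. With Eq.~\eqref{duh} we get $M\le C\|\Phi(0)\|_X+CM^2$. By continuity, $M\le2C\|\Phi(0)\|_X$ for all time if the data are small. The bound on $\dot\xi$ then gives the asymptotic phase.
\end{proof}

\subsection{Stable control and oscillatory instability for nearly balanced kinetics}

As $a\uparrow1/2$ the eigenvalue problem of the back reduces to a scalar dispersion relation. Write $\eta=\theta\eta_*$ with $0\le\theta<1$, and let
\[
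I(\theta)=\frac{\arcsin\sqrt\theta}{\sqrt{\theta(1-\theta)}},\qquad I(0)=1 .
\]

\begin{theorem}\label{t:half}
(a) As $a\uparrow1/2$ we have $\eta_*\sim4(1-2a)$ and $L(\theta\eta_*)/L(0)\to1/I(\theta)$, locally uniformly in $\theta\in[0,1)$.

(b) Let $\theta_0<3/7$. For $a$ sufficiently close to $1/2$, the back is stable for all $\theta\le\theta_0$.

(c) There is $\theta_1<1$ such that, for each $\theta\in(\theta_1,1)$ and all $a$ sufficiently close to $1/2$ (depending on $\theta$), the back has a pair of non-real eigenvalues with positive real part.
\end{theorem}

By Theorem~\ref{t:stab}, for small $\eps$ the pulses in (b) are nonlinearly stable and those in (c) have growing oscillatory modes. Since $1/I(3/7)=0.693\ldots$, the stable range includes a width reduction of $30\%$.

\begin{proof}
\emph{The profile.} Let $c=c_0\to0$. By continuous dependence $p_*\to\max K'=1/(4\sqrt2)$, which gives the asymptotics of $\eta_*$. The right side of Eq.~\eqref{back} is $v/(1-\theta U'/p_*)$. At $a=1/2$ and $v=0$ the equation has the connection $K$, and its splitting has nonzero derivative in $v$. So there is a nearby monotone connection at a level $v=O(c)$. It converges to $K$ with its derivatives, which decay at uniform exponential rates. In particular
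\[
s/c\to\hat s=1-\theta\operatorname{sech}^2(z/\sqrt8).
\]
Substituting $\tanh(z/\sqrt8)$, and writing $\delta=1-\theta$, we find
\begin{equation}\label{ints}
\int\frac{K'}{\hat s}\,dz=\int_0^1\frac{dy}{\delta+\theta y^2}=I,\qquad \int\frac{K'}{\hat s^2}\,dz=\frac{1+I}{2\delta}.
\end{equation}
Let $N=\int K'^2=\sqrt2/12$, so that $\int_0^1f=cN$. Multiplying Eq.~\eqref{back} by $U'$ and integrating gives $v/c\to2N/I>0$. The connection is therefore the back. Since $L\sim cv_b$, part (a) follows.

\emph{The dispersion relation.} We may take $\alpha=1/4$. By Lemma~\ref{l:gap} we can look for eigenfunctions in the weighted Sobolev space $H^2_\alpha$. For $\re\lambda\ge0$ let $R_\lambda$ be the inverse of $\psi\mapsto\lambda\psi-(s\psi)'$ on $L^2_\alpha$. As in Lemma~\ref{l:high}, $\|R_\lambda\|\le C/c$. Eliminating $\psi$, the eigenvalue problem becomes
\[
\MM(\lambda)\phi:=\phi''+c\phi'+f'(U)\phi-\lambda\phi+\eta R_\lambda(V\phi')'=0 .
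\]
Both $\eta$ and $\|V\|_{C^1}$ are $O(c)$. Hence $\MM(\lambda)=\MM_0-\lambda+o(1)$ as a map from $H^2_\alpha$ to $L^2_\alpha$, uniformly in $\re\lambda\ge0$. Here $\MM_0=\partial_z^2+f'(K)$ at $a=1/2$. Its only spectrum in $\re\lambda\ge0$ is the simple eigenvalue $0$, with kernel and cokernel spanned by $K'$. So all eigenvalues of the back tend to $0$.

From $sV'=\eta VP'$ we obtain the exact identity
\[
\MM(\lambda)P=\lambda\,(R_\lambda V'-P)=O(|\lambda|).
\]
We apply Lyapunov-Schmidt reduction with $\phi=P+\chi$ and $\int K'\chi=0$. The range equation gives $\|\chi\|_{H^2_\alpha}=O(|\lambda|)$. The eigenvalues are the zeros of the analytic function $D(\lambda)=\int K'\MM(\lambda)(P+\chi)$. Since $\int K'\MM_0\chi=0$,
\[
-D(\lambda)/\lambda=N-\int K'R_\lambda V'\,dz+o(1)+O(|\lambda|).
\]
Put $\lambda=c\Lambda$ and use the travel time $\tau=\int_0^zc\,dz/s$ as coordinate. Then
\[
(sR_\lambda V')(\tau)=\int_0^\infty e^{-\Lambda t}\,V_\tau(\tau+t)\,dt .
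\]
We have $V/c\to2N/(I\hat s)$, with uniformly exponentially decaying derivatives. Dominated convergence gives, uniformly in $\re\Lambda\ge0$ and locally uniformly in $\theta$,
\begin{equation}\label{disp}
-\frac{D(\lambda)}{N\lambda}=\Delta(\Lambda)+o(1)+O(|\lambda|),\qquad
\Delta(\Lambda)=1+\frac2I\int_0^\infty e^{-\Lambda t}g(t)\,dt .
\end{equation}
Here, after an integration by parts, and with $K'$ and $\hat s$ regarded as functions of $\tau=\int_0^zdz/\hat s$,
\[
g(t)=\int_{\mathbb R}\frac{\partial_\tau K'(\tau)}{\hat s(\tau+t)}\,d\tau .
\]

\emph{Part (b).} Both $K'$ and $1/\hat s$ are even and nonincreasing in $|\tau|$. Pairing $\tau$ with $-\tau$ shows that $g\ge0$. By Eq.~\eqref{ints},
\[
\int_0^\infty g\,dt=\int K'\Big(\frac1{\hat s}-1\Big)d\tau=\frac{1+I}{2\delta}-I .
\]
So $\sup_{\re\Lambda\ge0}|\Delta-1|<1$ as soon as $(2-3\theta)I>1$. Jensen's inequality in Eq.~\eqref{ints} gives $I\ge(1-2\theta/3)^{-1}$, so this holds for $\theta<3/7$. Equation~\eqref{disp} then excludes nonzero eigenvalues, uniformly for $\theta\le\theta_0$.

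\emph{Part (c).} Let $\theta\uparrow1$ in $\Delta$. Set $h=I^{-1/3}$, which is of order $\delta^{1/6}$, and $r=\hat s^{-1/2}$. Then
\[
\Delta(hZ)=1+2\int_0^\infty e^{-ZT}G(T)\,dT,\qquad G(T)=\int\big[h\,r(\tau+T/h)\big]^2\,dK'(\tau).
\]
The function $r$ increases for $\tau<0$ to $r(0)=\delta^{-1/2}$ and decreases afterwards. Direct computation gives
\begin{equation}\label{r}
|r_\tau|=(8\theta)^{-1/2}(1-r^{-2})\sqrt{1-\delta r^2},\qquad h^2\int r^2\,|dK'|=O(h^2|\log\delta|)\to0 .
\end{equation}
By the second relation, the region $\tau>0$ contributes $o(1)$ to $G$, uniformly in $T$.

On $z<0$ the measure $dK'=K''dz$ is positive and independent of $\theta$, with mass $1/(4\sqrt2)$. Fix $z<0$ and $T>0$. During the time $T/h$ the function $r$ starts at a value bounded away from $1$ and stays $O(1/h)=o(\delta^{-1/2})$. The first relation in Eq.~\eqref{r} therefore gives $h\,r(\tau+T/h)\to T/\sqrt8$. It also gives $|h\,r(\tau+T/h)-h\,r(\tau)|\le CT$. Hence $G(T)\to T^2/(32\sqrt2)$, with $|G|\le C(1+T^2)$, and
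\[
\Delta(hZ)\to1+\frac{1}{8\sqrt2\,Z^3}\qquad\text{locally uniformly in }\re Z>0 .
\]
The limit vanishes at $Z=(8\sqrt2)^{-1/3}e^{\pm i\pi/3}$. By Hurwitz's theorem, $\Delta$ has a pair of non-real zeros with positive real part for all $\theta$ close to $1$. Fix such a $\theta$ and apply Hurwitz's theorem once more, to Eq.~\eqref{disp} as $a\uparrow1/2$.
\end{proof}

\section{Conclusion}

For slow recovery, flow controls the width of a pulse independently of its velocity, as proposed in Ref.~\cite{MLJA}. The front carries almost no controller, so the flow does not affect it to leading order. In the back the flow compresses the controller, and a lower level then suffices to end the excitation. Every leading-order width between zero and the uncoupled value is attained at exactly one coupling. At $\eta_*$ the fluid in the back would have to keep up with the pulse, and no pulse exists from there on. Compression also feeds back on the position of the back with a delay, described by the kernel $g$, and this can destabilize the pulse before $\eta_*$ is reached.

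The threshold $\eta_*$ is sharp in the limit $\eps\to0$. At a fixed recovery rate pulses may be lost much earlier. For example, $c_0p_*=-f(u_*)<a^2/4$ gives $\eta_*>2(1-2a)^2/a^2$, which for $a=0.02$ exceeds $4000$. We have not located the exact stability boundary, shown that the instability leads to a time-periodic pulse, or excluded unsteady propagation above $\eta_*$. Negative coupling is also not covered by these results.

\end{document}
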